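\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hel}{\mathsf H}
\newcommand{\Jef}{\mathsf J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ncyl}{\mathcal N_{cyl}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
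\newcommand{\scapro}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the Hellinger bound for stochastic\\ evolution equations observed under noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear stochastic evolution equation in Hilbert space whose solution is observed in additive white noise. Pasemann and Rei\ss{} bounded the Hellinger distance between the observation laws for two non-commuting generators by Hilbert--Schmidt norms on the state space. We give a short, self-contained proof of their theorem. The difference of the covariance operators is written as a product of three bounded operators. A trace identity for matrices and a scalar convolution estimate then suffice, and neither Feldman--H\'ajek theory nor regularity theory for the Cauchy problem is needed. The same argument removes the sectoriality assumption, controls the Kullback--Leibler divergences and lowers the leading constants by a factor of four, which is optimal.
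\end{abstract}

\section{Introduction}

How well a coefficient of a stochastic partial differential equation (SPDE) can be estimated depends on how much the law of the data changes with that coefficient. For linear equations and noisy measurements this leads to the model
\begin{equation}\label{EqModel}
dX_t=A_iX_t\,dt+dW_t,\quad X_0=0,\qquad dY_t=BX_t\,dt+\eps\,dV_t,\quad t\in[0,T],
\end{equation}
on a separable real Hilbert space $H$. Here $W$ and $V$ are independent cylindrical Brownian motions, $B$ is a bounded operator, $\eps\ge0$ and $T>0$. Only $dY$ is observed, and the task is to compare its laws $\PP_0$ and $\PP_1$ under two generators $A_0$ and $A_1$.

Without measurement noise, equivalence of such laws was studied by \citet{Peszat1992} and, in connection with estimation, by \citet{HuRo1995}. \citet{ATW2024} obtained lower bounds for local measurements from the reproducing kernel Hilbert space of $X$. For the noisy model \eqref{EqModel}, the main theorem of \citet[Theorem 3.9]{PR} bounds the Hellinger distance $\Hel(\PP_0,\PP_1)$ by weighted Hilbert--Schmidt norms of $A_1-A_0$ on $H$. The two generators are normal, but they need not commute with each other or with $B$. All parametric and nonparametric minimax lower bounds of that paper are derived from this theorem. Theirs is the only proof known to us; numbers and comparisons below refer to its arXiv text of 2025.

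We reprove both inequalities of the theorem by exhibiting a factorisation
\begin{equation}\label{EqIdea}
Q_1-Q_0=Z_0^\ast KZ_1\quad\text{with}\quad Z_i^\ast Z_i\preccurlyeq Q_i
\end{equation}
for the covariance operators $Q_i$ of $dY$. All factors are bounded, and $K$ has an explicit integral kernel. Since \eqref{EqIdea} survives restriction to subspaces, its consequence $\Hel^2(\PP_0,\PP_1)\le\frac18\norm{K}_{HS}^2$ is essentially a statement about matrices. Since the factors are bounded, it is enough to compute them on functions with values in the domain of the generators. No infinite-dimensional covariance operator is inverted, and the case $\eps=0$ needs no separate argument. Table \ref{TabCompare} shows which parts of the original proof are thereby avoided.

\begin{table}[ht]\centering\small
\begin{tabular}{|p{0.55\textwidth}|p{0.36\textwidth}|}
\hline
Proof of Pasemann and Rei\ss & Present proof\\\hline
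Scalar Hellinger estimate, Feldman--H\'ajek diagonalisation under a range condition, Gelfand triple (2.2--2.4) & Matrix trace identity and Fatou's lemma (Proposition \ref{PropGauss})\\\hline
Covariance kernel, tensorisation, spectral splitting, inversion of operator inequalities (3.4--3.6, 3.8, C.2), polar decomposition for $\eps=0$ & Norm of a scalar convolution (Lemma \ref{LemZ})\\\hline
Mapping properties and inverse of the solution operator on vector-valued Sobolev spaces (3.7) & Product rule (Lemma \ref{LemDuhamel})\\\hline
\end{tabular}
\caption{The ingredients of the two proofs.}\label{TabCompare}
\end{table}

Three ideas are retained from \citet{PR}: the symmetric roles of $Q_0$ and $Q_1$, the expansion of $Q_1-Q_0$ by the perturbation formula in both orders, and the choice of weights. They also point out the analogy with scalar convolutions, which we turn into a proof. Computing the Jeffreys divergence of Gaussian laws from their marginals goes back to \citet{Hajek1958}, see also \citet{Shepp1966}, and the exchange of operator inequalities for factorisations is in the spirit of \citet{Douglas1966}. Our contribution is to arrange the argument around \eqref{EqIdea} and to note that the two halves of $K$ are orthogonal. As by-products, the assumption $\dom(A_i)=\dom(\Re A_i)$ disappears and the leading constants become sharp.

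Section \ref{SecGauss} derives the divergence bound from \eqref{EqIdea}. Section \ref{SecSEE} constructs the factors and proves the main result, Theorem \ref{ThmMain}. Section \ref{SecEx}, which is not needed for the proof, shows that the constants are optimal. Notation and the textbook facts we use are listed in Appendix \ref{SecNotation}.

\section{Divergence bounds for cylindrical Gaussian measures}\label{SecGauss}

Let $\PP_0,\PP_1$ be probability measures with densities $p_0,p_1$ with respect to $\mu=(\PP_0+\PP_1)/2$. Their squared Hellinger distance and their Jeffreys divergence are
\[
\Hel^2(\PP_0,\PP_1)=\int(\sqrt{p_1}-\sqrt{p_0})^2\,d\mu,\qquad
\Jef(\PP_0,\PP_1)=\int(p_1-p_0)\log\frac{p_1}{p_0}\,d\mu .
\]
Thus $\Jef$ is the sum of the two Kullback--Leibler divergences. Its integrand is non-negative and equals $+\infty$ where one density vanishes, so $\Jef<\infty$ implies equivalence. The Cauchy--Schwarz inequality $(\int_x^yt^{-1/2}dt)^2\le(y-x)\log(y/x)$ gives the classical bound $\Hel^2\le\frac14\Jef$.

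For a bounded operator $Q\succcurlyeq0$ on a separable real Hilbert space $E$ we write $\Ncyl(0,Q)$ for the law of the centred Gaussian process $(Y(g))_{g\in E}$ with covariance $\scapro{Qg}{h}$.

\begin{proposition}\label{PropGauss}
Let $\PP_i=\Ncyl(0,Q_i)$, $i=0,1$. If \eqref{EqIdea} holds with bounded operators $Z_0,Z_1$ and a Hilbert--Schmidt operator $K$ on $E$, then
\[
\Jef(\PP_0,\PP_1)\le\tfrac12\norm{K}_{HS}^2 .
\]
\end{proposition}

\begin{proof}
First observe $Y$ only on a finite-dimensional subspace $U\subseteq E$, where it has covariance matrices $\Sigma_0,\Sigma_1$. If $\scapro{Q_ig}{g}=0$ for one index $i$, then $Z_ig=0$ and hence $\scapro{(Q_1-Q_0)g}{g}=0$. So $\Sigma_0$ and $\Sigma_1$ have the same kernel. On this kernel $Y$ vanishes under both laws, and after discarding it both matrices are invertible. Up to an additive constant the log-likelihood ratio is $\frac12\scapro{(\Sigma_0^{-1}-\Sigma_1^{-1})y}{y}$. The divergence $\Jef_U$ of the two marginals is the difference of its expectations:
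\[
\Jef_U=\tfrac12\trace\big((\Sigma_0^{-1}-\Sigma_1^{-1})(\Sigma_1-\Sigma_0)\big)
=\tfrac12\norm{\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}}_{HS}^2 .
\]
By \eqref{EqIdea} the last matrix equals $C_0^\ast KC_1$ with the contractions $C_i=Z_i\Sigma_i^{-1/2}:U\to E$. Hence $\Jef_U\le\frac12\norm{K}_{HS}^2$.

Now take finite-dimensional subspaces $U_1\subseteq U_2\subseteq\cdots$ with dense union. As $g\mapsto Y(g)$ is continuous in $L^2(\mu)$, the $\sigma$-fields $\cF_n=\sigma(Y(g),\,g\in U_n)$ generate the full $\sigma$-field up to $\mu$-null sets. By martingale convergence the marginal densities $\E_\mu[p_i\,|\,\cF_n]$ tend to $p_i$ almost surely, and Fatou's lemma yields $\Jef(\PP_0,\PP_1)\le\liminf_n\Jef_{U_n}$.
\end{proof}

\section{Noisy observations of stochastic evolution equations}\label{SecSEE}

We work under the hypotheses of \citet[Theorem 3.9]{PR}, except that $\dom(A_i)=\dom(R_i)$ is not required.

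\begin{assumption}\label{Ass}
For $i=0,1$:
\begin{enumerate}
\item[(a)] $A_i$ is normal and generates a strongly continuous semigroup on $H$, so that $R_i=\Re(A_i)$ is bounded from above. The domain $\cD=\dom(A_i)$ does not depend on $i$.
\item[(b)] $\bar B_i$ is a positive, injective, self-adjoint operator which commutes with $A_i$ and satisfies $\bar B_i^2\succcurlyeq B^\ast B$, that is, $\norm{\bar B_i^{-1}B^\ast}\le1$.
\end{enumerate}
\end{assumption}

Operators on $H$ act pointwise in time on $L^2(H)=L^2([0,T];H)$. On this space define the bounded operators
\[
S_i\phi(t)=\int_0^te^{A_i(t-s)}\phi(s)\,ds .
\]
The solution of \eqref{EqModel} is the cylindrical process $X_t=\int_0^te^{A_i(t-s)}dW_s$. By the stochastic Fubini theorem, testing the observation with $g\in L^2(H)$ gives
$\int_0^T\scapro{g}{dY}=\int_0^T\scapro{S_i^\ast B^\ast g}{dW}+\eps\int_0^T\scapro{g}{dV}$. The laws to be compared are therefore
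\[
\PP_i=\Ncyl(0,Q_i),\qquad Q_i=BS_iS_i^\ast B^\ast+\eps^2\Id .
\]

Put $\abs{r}_{T^{-1}}=\abs{r}\vee T^{-1}$, and let $f(\lambda)=((e^\lambda-1-\lambda)/\lambda^2)^{1/2}$ with $f(0)=2^{-1/2}$. The function $f$ enters through the integral
\begin{equation}\label{Eqm}
m(r):=\int_0^T(T-u)e^{2ru}\,du=T^2f(2Tr)^2\le
\begin{cases}
\frac T2(\abs{r}^{-1}\wedge T)=\frac T2\abs{r}_{T^{-1}}^{-1},& r\le0,\\[2pt]
e^{2rT}/(4r^2),& r>0.
\end{cases}
\end{equation}
With $\alpha_i=(\frac34+\frac14e^{2\norm{(R_i)_+}T})^{1/2}\ge1$ and $\eps_i=\eps/\alpha_i$, the weights in the two parts of the theorem are
\begin{align}
G_i&=(\eps_i^2R_i^2\bar B_i^{-2}+\Id)^{-1/2}&&\text{in general,}\label{EqGa}\\
G_i&=(\eps^2\abs{R_i}_{T^{-1}}^2\bar B_i^{-2}+\Id)^{-1/2}&&\text{for }R_i\preccurlyeq0.\label{EqGb}
\end{align}
They provide the outer factors in \eqref{EqIdea}.

\begin{lemma}\label{LemZ}
For either choice of $G_i$ there is a bounded operator $Z_i$ on $L^2(H)$ with
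\[
S_i^\ast B^\ast=G_iZ_i\quad\text{and}\quad Z_i^\ast Z_i\preccurlyeq Q_i .
\]
\end{lemma}

\begin{proof}
We omit the index $i$. By the spectral theorem we may regard $A$ and $\bar B$ as multiplications by functions $a$ and $b>0$ on a space $L^2(\Omega)$. Then $G$ is multiplication by $(1+\eps^2\rho^2b^{-2})^{-1/2}$, where $r=\Re a$, and $\rho=\abs{r}/\alpha$ for \eqref{EqGa}, $\rho=\abs{r}_{T^{-1}}$ for \eqref{EqGb}.

At each point of $\Omega$, the operator $S$ acts on $L^2([0,T];\C)$ as convolution with $u\mapsto e^{au}$, $u\ge0$. For $r\le0$ its norm is at most $\int_0^Te^{ru}du\le\abs{r}_{T^{-1}}^{-1}$ by Young's inequality. For $r>0$ its norm is at most its Hilbert--Schmidt norm, which is $m(r)^{1/2}\le\alpha/r$ by \eqref{Eqm}. The adjoints have the same norms, and integration over $\Omega$ gives $\norm{\rho S^\ast h}\le\norm{h}$ for all $h\in L^2(H)$.

Given $g\in L^2(H)$, put $h=\bar B^{-1}B^\ast g$ and $w=S^\ast B^\ast g=bS^\ast h$. Since $\norm{h}\le\norm{g}$,
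\[
\norm{(1+\eps^2\rho^2b^{-2})^{1/2}w}^2=\norm{w}^2+\eps^2\norm{\rho S^\ast h}^2\le\norm{S^\ast B^\ast g}^2+\eps^2\norm{g}^2=\scapro{Qg}{g}.
\]
So $w\in\dom(G^{-1})$, and $Zg:=G^{-1}w$ has the required properties.
\end{proof}

The middle factor comes from Duhamel's formula. By the closed graph theorem the graph norms of $A_0$ and $A_1$ on $\cD$ are equivalent, and we equip $\cD$ with either of them. Then
\[
D:=A_1-A_0:\cD\to H
\]
is bounded, both semigroups are strongly continuous on $\cD$, and bounded functions of the pair $(A_i,\bar B_i)$, such as $G_i$, map $\cD$ boundedly into itself.

\begin{lemma}\label{LemDuhamel}
For $\phi\in C([0,T];\cD)$ we have $(S_1-S_0)\phi=S_0DS_1\phi=S_1DS_0\phi$.
\end{lemma}

\begin{proof}
For $x\in\cD$ the product rule, applied to $v\mapsto e^{A_0(t-v)}e^{A_1(v-s)}x$, gives
\[
e^{A_1(t-s)}x-e^{A_0(t-s)}x=\int_s^te^{A_0(t-v)}De^{A_1(v-s)}x\,dv .
\]
Insert $x=\phi(s)$, integrate over $s\in[0,t]$ and interchange the integrals, whose integrand is continuous. This is the first identity. The second follows by exchanging the indices.
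\end{proof}

We can now state and prove the main result. The operators inside the norms are defined on the dense subspace $\cD$. Their Hilbert--Schmidt norm is that of the bounded extension to $H$, and is $+\infty$ if there is no such extension.

\begin{theorem}\label{ThmMain}
Let Assumption \ref{Ass} hold.
\begin{enumerate}
\item[(a)] With $G_0,G_1$ from \eqref{EqGa},
\begin{align*}
\Hel^2(\PP_0,\PP_1)\le\tfrac14\Jef(\PP_0,\PP_1)
&\le\tfrac{T^2}8\norm{G_0(A_1-A_0)f(2TR_1)G_1}_{HS}^2\\
&\quad+\tfrac{T^2}8\norm{G_1(A_1-A_0)f(2TR_0)G_0}_{HS}^2 .
\end{align*}
\item[(b)] If $R_0\preccurlyeq0$ and $R_1\preccurlyeq0$, then with $G_0,G_1$ from \eqref{EqGb},
\begin{align*}
\Hel^2(\PP_0,\PP_1)\le\tfrac14\Jef(\PP_0,\PP_1)
&\le\tfrac{T}{16}\norm{G_0(A_1-A_0)\abs{R_1}_{T^{-1}}^{-1/2}G_1}_{HS}^2\\
&\quad+\tfrac{T}{16}\norm{G_1(A_1-A_0)\abs{R_0}_{T^{-1}}^{-1/2}G_0}_{HS}^2 .
\end{align*}
\end{enumerate}
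In both cases $\PP_0$ and $\PP_1$ are equivalent when the right-hand side is finite.
\end{theorem}

\begin{remark}
Theorem 3.9 of \citet{PR} consists of these two bounds for $\Hel^2$, with the larger constants $T^2/2$ and $T/4$ and under the additional assumption $\dom(A_i)=\dom(R_i)$. That assumption excludes, for instance, unbounded skew-adjoint generators.
\end{remark}

\begin{proof}
Set $F_i=Tf(2TR_i)$ in case (a) and $F_i=(T/2)^{1/2}\abs{R_i}_{T^{-1}}^{-1/2}$ in case (b). Then $F_i$ is a bounded function of $R_i$, and $F_i^2\succcurlyeq m(R_i)$ by \eqref{Eqm}. With $M_i=G_{1-i}DF_iG_i$ both claims read
\begin{equation}\label{EqClaim}
\Jef(\PP_0,\PP_1)\le\tfrac12\big(\norm{M_0}_{HS}^2+\norm{M_1}_{HS}^2\big),
\end{equation}
and we may assume that $M_0,M_1$ are Hilbert--Schmidt operators on $H$.

\smallskip\noindent{\it The kernels.}
For $u>0$ the operator $F_i^{-1}e^{A_iu}$ is a bounded function of $A_i$, because $e^{2ru}/m(r)$ is continuous in $r$ and tends to zero as $r\to-\infty$. Define
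\[
k_i(u)=M_iF_i^{-1}e^{A_iu},\qquad K_i\phi(t)=\int_0^tk_i(t-s)\phi(s)\,ds .
\]
For an orthonormal basis $(e_n)$ of $H$, the spectral theorem and the definition of $m$ give
\begin{equation}\label{EqKnorm}
\norm{K_i}_{HS}^2=\sum_n\int_0^T(T-u)\norm{k_i(u)^\ast e_n}^2du
=\sum_n\norm{F_i^{-1}m(R_i)^{1/2}M_i^\ast e_n}^2\le\norm{M_i}_{HS}^2 .
\end{equation}

\noindent{\it The factorisation.}
On $\cD$ we have $k_i(u)=G_{1-i}De^{A_iu}G_i$, so $K_i\phi=G_{1-i}DS_iG_i\phi$ for $\phi\in C([0,T];\cD)$. Lemma \ref{LemDuhamel} and the identity $BS_{1-i}=Z_{1-i}^\ast G_{1-i}$ from Lemma \ref{LemZ} show that
\[
B(S_1-S_0)G_i\phi=BS_{1-i}DS_iG_i\phi=Z_{1-i}^\ast K_i\phi .
\]
Such $\phi$ are dense and the outer operators are bounded, so $B(S_1-S_0)G_i=Z_{1-i}^\ast K_i$ on all of $L^2(H)$. Using Lemma \ref{LemZ} once more, we obtain
\begin{align*}
Q_1-Q_0&=B(S_1-S_0)S_1^\ast B^\ast+BS_0(S_1-S_0)^\ast B^\ast\\
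&=B(S_1-S_0)G_1Z_1+Z_0^\ast\big(B(S_1-S_0)G_0\big)^\ast
=Z_0^\ast(K_1+K_0^\ast)Z_1 .
\end{align*}
This is \eqref{EqIdea} with $K=K_1+K_0^\ast$. The kernel of $K_1$ lives on $\{s<t\}$ and that of $K_0^\ast$ on $\{s>t\}$, whence $\norm{K}_{HS}^2=\norm{K_0}_{HS}^2+\norm{K_1}_{HS}^2$. Proposition \ref{PropGauss} and \eqref{EqKnorm} now yield \eqref{EqClaim}.
\end{proof}

\section{A scalar example}\label{SecEx}

Testing Brownian motion against an Ornstein--Uhlenbeck process shows that the argument loses nothing in the leading constants.

\begin{proposition}
For every $T>0$, Theorem \ref{ThmMain} becomes false if $T^2/8$ in (a) or $T/16$ in (b) is replaced by a smaller number.
\end{proposition}

\begin{proof}
Take $H=\R$, $B=\bar B_0=\bar B_1=1$, $\eps=0$, $A_0=0$ and $A_1=-\delta$ with $\delta\downarrow0$. Then $G_i=1$, and both right-hand sides in the theorem equal $(1+o(1))T^2\delta^2/8$. Under $\PP_0$ the observed path $X$ is a Brownian motion, and by Girsanov's theorem the likelihood ratio is $L_\delta=\exp(-\delta\int_0^TX_t\,dX_t-\frac{\delta^2}2\int_0^TX_t^2\,dt)$. Fatou's lemma gives
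\[
\liminf_{\delta\downarrow0}\frac{\Hel^2(\PP_0,\PP_1)}{\delta^2}
=\liminf_{\delta\downarrow0}\E_0\Big[\Big(\frac{\sqrt{L_\delta}-1}{\delta}\Big)^2\Big]
\ge\frac14\E_0\Big[\Big(\int_0^TX_t\,dX_t\Big)^2\Big]=\frac{T^2}8 .\qedhere
\]
\end{proof}

\appendix

\section{Notation and standard facts}\label{SecNotation}

We write $x\wedge y$ and $x\vee y$ for minimum and maximum, and $x_+=x\vee0$. The symbol $\preccurlyeq$ is the order of quadratic forms. The operator norm is $\norm{L}$, and $\norm{L}_{HS}^2=\sum_n\norm{Le_n}^2=\sum_n\norm{L^\ast e_n}^2$ is the squared Hilbert--Schmidt norm, which does not increase under composition with contractions. By Parseval's identity, a kernel $k\in L^2([0,T]^2;HS(H))$ defines a Hilbert--Schmidt operator on $L^2(H)$ with squared norm $\int_0^T\int_0^T\norm{k(t,s)}_{HS}^2\,ds\,dt$.

Functional calculus takes place in the complexification of $H$; the operators $e^{A_iu}$, $F_i$ and $G_i$ preserve the real space. Commutation of a normal operator $A$ with a self-adjoint operator $\bar B$ means, as usual, that their spectral measures commute. For bounded $\bar B$ this is the same as $\bar BA\subseteq A\bar B$. We use the spectral theorem in the following form \citep[Chapters 6 and 7]{BiSo1987}: for such a pair there is a unitary map onto $L^2(\Omega)$, with $\Omega$ a $\sigma$-finite measure space, which turns both operators into multiplications by measurable functions on their maximal domains.

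\end{document}
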